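# How Large Can Multiscale Graph Correlation Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiscale graph correlation (MGC) is the largest member of a family of local distance correlations, so it is never smaller than distance correlation (Dcorr). We determine how much larger it can be. Suppose that in each marginal the distance from every support point has a bounded density, and let $d$ be the larger of the two dimensions. Up to logarithms, MGC is at most a constant times Dcorr raised to the power $1/3$ when $d=1$, $2/7$ when $d=2$, and $1/(d+1)$ when $d\ge3$. Nothing is assumed about the dependence, and the exponent is optimal in every dimension. Without a condition on the marginals there is no bound at all: every dependent pair of continuous real variables can be given arbitrarily large MGC by increasing transformations of its coordinates. We also show that MGC can exceed one with uniform marginals, and that local variances can be negative. These results disprove the published statement that MGC lies in $[-1,1]$.

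## 1 Introduction

Let $(X,Y)\in\mathbb R^p\times\mathbb R^q$ have joint distribution $P$ and marginals $\mu,\nu$. A dependence coefficient serves to distinguish

$$H_0:P=\mu\otimes\nu\qquad\text{from}\qquad H_A:P\neq\mu\otimes\nu ,$$

and to report how strong the dependence is. For the second purpose, one needs to know which values the coefficient can take and what they imply about other coefficients.

Distance correlation [1] lies in $[0,1]$ and vanishes only under independence. It extends to metric spaces of strong negative type [2] and has an equivalent kernel formulation [3]. Its value can nevertheless be small for a pronounced nonlinear relationship. Shen, Priebe and Vogelstein [4] therefore truncate the centered distances to nearest neighbors, and define population MGC by maximizing over the two neighborhood sizes. The method has been applied to brain imaging and cancer data [5] and to networks [6].

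Two results of [4] concern the size of MGC. Their Theorem 4 says that it is at least Dcorr, and their simulations show that the difference can be substantial. Their Theorem 10 says that it is at most one. We have found no study of how large the difference can be. In particular, can a local scale show strong dependence when the global scale shows almost none?

Questions of this kind have a long history for probability metrics. Smoothing arguments bound uniform discrepancies by weaker distances [7, 8, 9]. Powers of the energy distance control the Wasserstein distance under moment conditions [10], and total variation under smoothness conditions [11]. These comparisons are the closest earlier work known to us. They concern linear functionals of a difference of measures. A local covariance is quadratic in $P$, and its kernel jumps across spheres whose radii depend on the marginals. It also pairs neighborhoods in one variable with reverse neighborhoods in the other, and $P$ may be singular.

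This paper proves a reverse inequality between MGC and Dcorr with the optimal exponent for all $p$ and $q$. The exponent depends only on $\max\{p,q\}$, and it is determined by the overlap of two thin spherical shells. We borrow two tools: the $L^2$ estimate through shell intersections, as used by Kolasa and Wolff [12], and truncation along a hyperbolic cross [13]. We then show that the absolute bound of one is false, already for real variables.

Section 2 reviews the definitions and states the reverse inequality and its sharpness. Section 3 studies the range of MGC and the sign of the local variances. Section 4 gives a numerical example, and Section 5 concludes. The proofs are collected in Appendix A.

## 2 Multiscale Graph Correlation versus Distance Correlation

### 2.1 Local Correlation Review

Put $\Delta=P-\mu\otimes\nu$ and $c_p=\pi^{(p+1)/2}/\Gamma((p+1)/2)$. As in [4], distance covariance is defined without a square root:

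$$dCov(X,Y)=\frac1{c_pc_q}\iint\frac{|\widehat\Delta(\xi,\xi')|^2}{\|\xi\|^{p+1}\|\xi'\|^{q+1}}\,d\xi\,d\xi' .\tag{1}$$

Let $B(x,t)$ denote a closed ball. For $\rho\in[0,1]$ define

$$m(x)=E\|x-X\|,\qquad \tilde a(x,x')=\|x-x'\|-m(x),$$

$$N_\rho(x)=\{x':\mu(B(x,\|x-x'\|))\le\rho\},\qquad a_\rho(x,x')=\tilde a(x,x')\,\mathbf 1\{x'\in N_\rho(x)\}.$$

Define $b_\sigma$ from $\nu$ in the same way, and let $(X',Y')$ be an independent copy of $(X,Y)$. Integrating out the two auxiliary copies in Theorem 1 of [4] gives the local covariance

$$dCov^{\rho,\sigma}(X,Y)=E[a_\rho(X,X')\,b_\sigma(Y',Y)]-E[a_\rho(X,X')]\,E[b_\sigma(Y',Y)].\tag{2}$$

Note the reversed order of the arguments of $b_\sigma$. The local variance is $dVar^\rho(X)=dCov^{\rho,\rho}(X,X)$, and the local correlation is

$$dCorr^{\rho,\sigma}(X,Y)=\frac{dCov^{\rho,\sigma}(X,Y)}{\sqrt{dVar^\rho(X)\,dVar^\sigma(Y)}}.$$

At $\rho=\sigma=1$ these are $dCov$, $dVar$ and $dCorr$. For a cutoff $0<\epsilon\le\min\{dVar(X),dVar(Y)\}$, population MGC is

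$$c^*_\epsilon(X,Y)=\max\{dCorr^{\rho,\sigma}(X,Y):\ dVar^\rho(X)\ge\epsilon,\ dVar^\sigma(Y)\ge\epsilon\}.$$

A maximizer is called an optimal scale. Clearly $c_\epsilon^*\ge dCorr$.

### 2.2 The Reverse Inequality

Neighborhoods depend on the ranks of distances. We use a quantitative form of the assumption that distances have no ties.

**Definition.** A random variable $X$ is *$K$-regular* if it takes values in $B(0,1)$ and, for every $x$ in its support, $\|X-x\|$ has a density bounded by $K$.

Every bounded density on the unit ball is $K$-regular for some $K$. So is every bounded density on the intersection of that ball with an affine subspace of positive dimension. Set

$$\theta_d=\max\Big\{\frac{d+5}2,\ d+1\Big\},\qquad \omega_d(t)=t^{1/\theta_d}\log^2(e+1/t),\qquad \omega_d(0)=0 .$$

For $d=1,2,3,4,\dots$ the exponent $1/\theta_d$ equals $\frac13,\frac27,\frac14,\frac15,\dots$

**Theorem 1.** *Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ be $K$-regular, with any joint distribution, and let $d=\max\{p,q\}$. There is a constant $C=C(p,q,K)$ such that*

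$$\sup_{\rho,\sigma\in[0,1]}|dCov^{\rho,\sigma}(X,Y)|\le C\,\omega_d\big(dCov(X,Y)\big)$$

*and*

$$dCorr(X,Y)\le c^*_\epsilon(X,Y)\le \frac C\epsilon\,\omega_d\big(dCorr(X,Y)\big).$$

Thus the global scale controls the entire local correlation map. For fixed $p,q,K,\epsilon$, MGC tends to zero along a sequence of distributions exactly when Dcorr does.

### 2.3 Sharpness of the Exponent

**Theorem 2.** *For every $p,q\ge1$, with $d=\max\{p,q\}$, there are constants $K,c>0$ and a sequence of pairs of $K$-regular variables $(X_n,Y_n)\in\mathbb R^p\times\mathbb R^q$ such that $0<dCorr(X_n,Y_n)\to0$ and*

$$c^*_\epsilon(X_n,Y_n)\ge dCorr^{3/4,\,3/4}(X_n,Y_n)\ge c\cdot dCorr(X_n,Y_n)^{1/\theta_d}$$

*for all $\epsilon\le1/10$. The joint distributions can be taken absolutely continuous.*

The gain from localizing can therefore be polynomial, and its possible size grows with the dimension. It occurs at one fixed scale, where both local variances stay away from zero.

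## 3 The Range of MGC

Theorems 9 and 10 of [4] assert that local variances are nonnegative and that local correlations lie in $[-1,1]$. The proofs treat $tr(AB)$ as an inner product on truncated distance matrices. These matrices are not symmetric, and on nonsymmetric matrices this form is indefinite. In population terms, split $a_\rho-Ea_\rho$ into its symmetric and antisymmetric parts. Equation (2) gives

$$dVar^\rho(X)=E[a_{\rm sym}(X,X')^2]-E[a_{\rm anti}(X,X')^2].$$

The next three theorems show that the assertions themselves fail. The validity of the permutation test in [4] is unaffected, because it uses only exchangeability.

### 3.1 Monotone Transformations

**Theorem 3.** *Let $Z_1,Z_2$ be dependent standard normal variables, not necessarily jointly normal, and fix $\epsilon>0$.*

**(a)** *There is a sign $\varsigma\in\{-1,1\}$ such that*

$$\liminf_{s\to\infty}\ s^{-1}\,c^*_\epsilon\big(e^{sZ_1},\ \varsigma e^{\varsigma sZ_2}\big)>0 .$$

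**(b)** *If $(Z_1,Z_2)$ is jointly normal with correlation $0<|r|<1$, then as $s\to\infty$,*

$$c^*_\epsilon(e^{sZ_1},e^{sZ_2})\to\infty\qquad\text{while}\qquad dCorr(e^{sZ_1},e^{sZ_2})\to0 .$$

A real variable with a continuous distribution function can be made standard normal by an increasing map, and both maps in (a) are increasing. Hence the supremum of MGC over increasing transformations of two such variables is $0$ if they are independent and $\infty$ otherwise. Part (b) shows that Theorem 1 needs an assumption on the marginals. The divergence is not caused by local variances close to the cutoff: those used in the proof have the same order as the distance variances.

### 3.2 Uniform Marginals

Passing to ranks removes the heavy tails of Theorem 3, but it does not restore the bound of one. The uniform distribution on $[0,1]$ has distance variance $2/45$.

**Theorem 4.** *Let $X$ be uniform on $[0,1]$ and let $0<\epsilon<2/45$. There is a map $T$ that exchanges two intervals of equal length by translation and fixes all other points, such that $c^*_\epsilon(X,T(X))>1$. The intervals can be arbitrarily short.*

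### 3.3 Local Variances and the Optimal Scale

**Theorem 5.** *There are a random variable $X$ with a bounded density on $[-1,1]$, a variable $Y$ with the same distribution, and a constant $c>0$ such that:*

**(a)** *$dVar^\rho(X)<0$ for some $\rho\in(0,1)$;*

**(b)** *$c^*_\epsilon(X,X)\ge c\,\epsilon^{-1/2}$ for all $0<\epsilon\le dVar(X)$;*

**(c)** *$c^*_\epsilon(X,Y)\ge c\,\epsilon^{-1}$ for all $0<\epsilon\le dVar(X)$.*

By (c), the factor $1/\epsilon$ in Theorem 1 is optimal. By (b), for small $\epsilon$ the optimal scale of the identity relationship is not $(1,1)$. So the principle that a local optimal scale implies a nonlinear relationship [5, Theorem 1] fails for population MGC.

## 4 A Numerical Example

A sample local correlation above one can be checked by hand. For small $t>0$, take the four observations

$$x=(0,\ 1,\ 2+t,\ 3+3t),\qquad y=(0,\ 1+2t,\ 2+3t,\ 3+3t).$$

At the sample scale $(k,l)=(2,2)$ of [4, Section 3.1], each observation keeps only its nearest neighbor. The indices of these neighbors are $(2,1,2,3)$ for $x$ and $(2,3,4,3)$ for $y$.

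As $t\to0$, the retained centered distances tend to $(-1,-\frac13,-\frac13,-1)$ in both samples. Their average over the twelve ordered pairs tends to $-\frac29$. Both local variances tend to $\frac1{12}\cdot\frac23-\frac4{81}=\frac1{162}$, and the local covariance tends to $\frac1{12}\cdot\frac79-\frac4{81}=\frac5{324}$. The sample local correlation therefore tends to $5/2$.

## 5 Conclusion

For regular marginals, MGC is bounded by a power of Dcorr, and we have found the optimal power in every dimension and the optimal dependence on the cutoff. In general MGC is unbounded, so its value should not be read as a fraction of perfect dependence.

Some questions remain. We do not know whether the logarithmic factor in Theorem 1 can be removed. For $d\ge2$, the examples in Theorem 2 put mass near a line segment, so a uniform bound on the Lebesgue densities might allow a larger exponent. Finally, our results compare population values. A comparison of testing power must also account for the null fluctuations of the two statistics.

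# APPENDIX

## A Proofs

Write $P_0=\mu\otimes\nu$. For kernels $k$ and $l$ that are bounded on the supports, define

$$\Lambda(k,l)=\iint k(x,x')\,l(y',y)\,\big[P(dx,dy)P(dx',dy')-P_0(dx,dy)P_0(dx',dy')\big].$$

Then $dCov^{\rho,\sigma}=\Lambda(a_\rho,b_\sigma)$. Define the row and column means

$$k^{R}(x)=\int k(x,z)\,\mu(dz),\qquad k^{C}(x)=\int k(z,x)\,\mu(dz),$$

and define $l^R,l^C$ in the same way using $\nu$. Substituting $P=P_0+\Delta$ gives

$$\Lambda(k,l)=\int\big(k^R\otimes l^C+k^C\otimes l^R\big)\,d\Delta+\iint k(x,x')l(y',y)\,\Delta(dx,dy)\Delta(dx',dy').\tag{3}$$

### Theorem 1

*Proof.* The proof has four steps. We (i) split the kernels into smooth pieces concentrated near spheres, (ii) estimate the overlap of those spheres, (iii) bound each piece by the distance covariance, and (iv) sum the pieces. Constants depend only on $p,q,K$ and, for derivative bounds, on the order of differentiation.

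**(i)** Let $S$ be the support of $\mu$. For $\rho<1$ and $x\in\mathbb R^p$, put

$$r(x)=\sup\{t\ge0:\mu(B(x,t))\le\rho\}.$$

For $\rho=1$ put $r\equiv2$. Inclusion of balls shows that $r$ is 1-Lipschitz, and $r\le4$ on $B(0,3)$. Hence $\ell(x,x')=\|x-x'\|-r(x)$ is 3-Lipschitz on $\mathbb R^{2p}$. By regularity, $a_\rho$ agrees on $S\times S$ with $a=\tilde a\,\mathbf 1\{\ell\le0\}$.

For $0<\eta\le1$ set

$$w_\eta(x,x')=\mathbf 1\{\operatorname{dist}(x,S)\le2\eta,\ \|x'\|\le3\}\,\big(\eta+\mathbf 1\{|\ell(x,x')|\le12\eta\}\big).$$

Call a smooth kernel $k$ an *$\eta$-piece* if $|\partial^\alpha k|\le C_\alpha\eta^{-|\alpha|}w_\eta$ for every multi-index $\alpha$.

Fix a smooth probability density supported in the unit ball of $\mathbb R^{2p}$, and let $\varphi_i$ be its rescaling to radius $\eta=2^{-i}$. Define

$$k_0=a*\varphi_0,\qquad k_i=a*(\varphi_i-\varphi_{i-1})\quad(i\ge1),$$

$$k_i^+=\eta+\mathbf 1\{|\ell|\le9\eta\}*\varphi_i\quad(i\ge0).$$

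The function $\tilde a$ is Lipschitz. So for $\|x\|,\|x'\|\le3$, the oscillation of $a$ on the ball of radius $2\eta$ about $(x,x')$ is at most $C(\eta+\mathbf 1\{|\ell(x,x')|\le6\eta\})$. This quantity bounds $|a-a*\varphi_i|$. Up to a constant it also bounds $\eta^{|\alpha|}|\partial^\alpha k_i|$: for $i\ge1$ the function $\partial^\alpha(\varphi_i-\varphi_{i-1})$ has integral zero, and for $i=0$ the claim is trivial. The convolution in $k_i^+$ equals one where $|\ell|\le6\eta$ and vanishes where $|\ell|>12\eta$.

Choose smooth cutoffs $\chi_\eta$ that equal one on $S$, vanish at distance more than $2\eta$ from $S$, and satisfy $|\partial^\alpha\chi_\eta|\le C_\alpha\eta^{-|\alpha|}$. Multiply $k_i$ and $k_i^+$ by $\chi_\eta(x)\chi_1(x')$. This does not change them on $S\times S$, and it makes both of them $2^{-i}$-pieces. On $S\times S$ we have

$$\Big|a-\sum_{i\le J}k_i\Big|\le Ck_J^+\quad(J\ge0),\qquad |a|\le 2k_0^+.\tag{4}$$

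Construct $l_j$ and $l_j^+$ from $b=b_\sigma$ in the same way.

**(ii)** Let $\beta=\min\{(p+1)/2,\,2\}$, so that $\theta_p=p+3-\beta$. We claim that

$$\int w_\eta(x,z)\,w_\eta(\tilde x,z)\,dz\le\frac{C\eta^\beta}{\eta+\|x-\tilde x\|}.\tag{5}$$

We may assume that $x,\tilde x\in B(0,3)$. Put $\delta=\|x-\tilde x\|$, and let $A$ and $\tilde A$ be the shells $\{|\ell(x,\cdot)|\le12\eta\}$ and $\{|\ell(\tilde x,\cdot)|\le12\eta\}$. Each has volume $O(\eta)$, so the integral is at most $C\eta^2+|A\cap\tilde A|$. This proves (5) if $p=1$ or $\delta\le\eta$.

Otherwise, subtract the two relations

$$\|z-x\|^2=r(x)^2+O(\eta),\qquad \|z-\tilde x\|^2=r(\tilde x)^2+O(\eta).$$

The result confines $A\cap\tilde A$ to a slab of width $C\eta/\delta$ perpendicular to $x-\tilde x$. Each section of $A$ parallel to the slab is a bounded annulus in $\mathbb R^{p-1}$ whose squared radii differ by $O(\eta)$. Its volume is $O(\eta^{1/2})$ if $p=2$ and $O(\eta)$ if $p\ge3$. Thus $|A\cap\tilde A|\le C\eta^\beta/\delta$, which proves (5).

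Both $\mu$ and Lebesgue measure on $B(0,3)$ give mass at most $Ct$ to every ball of radius $t$. Integrating the right side of (5) in $\tilde x$ against either measure therefore gives at most $CW^2$, where

$$W^2=\eta^\beta\log(2/\eta).$$

The integral against $\mu$ bounds $\|w_\eta^C\|_2^2$. The Lebesgue integral, by the Schur test applied to $w_\eta w_\eta^*$, bounds the squared norm of the integral operator with kernel $w_\eta$. Finally, a shell of half-width $12\eta$ centered within $2\eta$ of $S$ lies in a shell of half-width $14\eta$ centered in $S$. Regularity then gives $w_\eta^R\le C\eta\le CW$. With $L^2$ norms taken for Lebesgue measure, we have shown that

$$\|w_\eta^R\|_2+\|w_\eta^C\|_2+\|w_\eta\|_{L^2\to L^2}\le CW,\qquad \iint w_\eta\,d\mu\,d\mu\le C\eta.\tag{6}$$

**(iii)** Let $\mathcal H_p$ be the Sobolev space $H^{(p+1)/2}(\mathbb R^p)$, with dual $\mathcal H_p^*=H^{-(p+1)/2}(\mathbb R^p)$. Put $D=dCov(X,Y)$. By (1), the norm of $\Delta$ in the Hilbert tensor product $\mathcal H_p^*\otimes\mathcal H_q^*$ is at most $C\sqrt D$.

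Let $L=(1-\eta^2\nabla^2)^p$. Comparing Fourier multipliers gives $\|f\|_{\mathcal H_p}\le\eta^{-(p+1)/2}\|Lf\|_2$. If $k$ is an $\eta$-piece, then $L_xk$, $L_{x'}k$ and $L_xL_{x'}k$ are all bounded in absolute value by $Cw_\eta$. Hence (6) yields

$$\|k^R\|_{\mathcal H_p}+\|k^C\|_{\mathcal H_p}\le C\eta^{-(p+1)/2}W=C\eta^{1-\theta_p/2}\sqrt{\log(2/\eta)},$$

$$\|k\|_{\mathcal H_p^*\to\mathcal H_p}\le C\eta^{-(p+1)}W\le C\eta^{1-\theta_p}\sqrt{\log(2/\eta)}.$$

The last inequality uses $\beta\le2$. Operator norms are unchanged by transposition and multiply under tensor products. Write $\theta=\theta_d=\max\{\theta_p,\theta_q\}$. For an $\eta$-piece $k$ and a $\zeta$-piece $l$, equation (3) now gives

$$|\Lambda(k,l)|\le C\log(2/t)\,\big(t^{1-\theta/2}D^{1/2}+t^{1-\theta}D\big),\qquad t=\eta\zeta.\tag{7}$$

**(iv)** If $D=0$, then $\Delta=0$ and there is nothing to prove. If $D\ge1$, it is enough that $|a|,|b|\le2$ on the supports. Otherwise choose $J$ so that $\tau=2^{-J}$ satisfies $\tau\le D^{1/\theta}<2\tau$. Since $\theta\ge3$, (7) implies

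$$|\Lambda(k,l)|\le C(J+1)\,\tau\,(\tau/t)^{1/2}\qquad\text{whenever }t\ge\tau.\tag{8}$$

At most $J+1$ pairs $(i,j)$ share a given value of $i+j\le J$. Summing the geometric series gives

$$\sum_{i+j\le J}|\Lambda(k_i,l_j)|\le C(J+1)^2\tau .$$

The remainder is

$$a\otimes b-\sum_{i+j\le J}k_i\otimes l_j=\sum_{i\le J}k_i\otimes\Big(b-\sum_{j\le J-i}l_j\Big)+\Big(a-\sum_{i\le J}k_i\Big)\otimes b .$$

Step (i) shows that $|k_i|\le Ck_i^+$ on $S\times S$. Together with (4), this bounds the absolute value of the remainder on the supports by $C\sum_{i\le J}k_i^+\otimes l_{J-i}^+$.

By (6), each term of this majorant has integral $O(\tau)$ under $P_0\otimes P_0$. Its integral under $P\otimes P$ differs from that by $\Lambda(k_i^+,l_{J-i}^+)$, which is $O((J+1)\tau)$ by (8). Both measures are positive, so the remainder contributes at most $C(J+1)^2\tau$. Thus $|\Lambda(a,b)|\le C\omega_d(D)$, uniformly in $\rho$ and $\sigma$.

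For the second assertion, every denominator in the definition of $c^*_\epsilon$ is at least $\epsilon$. Both distance variances are at most $4$, so $D\le4\,dCorr$, and hence $\omega_d(D)\le C\omega_d(dCorr)$. ∎

### Theorem 2

*Proof.* Equation (2) is symmetric under exchanging $(X,\rho)$ with $(Y,\sigma)$, so assume $p=d$. Fix $\rho=\sigma=3/4$ and a small constant $h>0$. The examples are indexed by $\eta\to0$, and all constants are independent of $\eta$.

**(i) The common construction.** Let $x_t=(t-\frac12)e_1$, where $e_1$ is the first coordinate vector. The law $\mu$ will put mass $1/2$ on the segment $S_0=\{x_t:|t|\le h\}$ and mass $1/2$ on a set $S_1\subset B(e_1/2,2h)$.

The neighborhood of a point consists of its own cluster and the nearer half of the other. Also, $\tilde a=-\frac12+O(h)$ within a cluster and $\tilde a=\frac12+O(h)$ between clusters. It follows that

$$Ea_\rho=-\tfrac18+O(h),\qquad dVar^\rho(X)\ge\tfrac18-\tfrac1{64}-O(h),\qquad dVar(X)=\tfrac14+O(h).$$

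For small $h$, both variances lie in $(1/10,4)$.

Let $\nu$ be uniform on the two intervals $\pm\frac12+[-h,h]$ of the first axis of $\mathbb R^q$. It is regular, and the same variance bounds hold for it. Write $a=a_\rho$ and $b=b_\sigma$.

The function $b^R$ is continuous on each interval. On the left interval it equals $\frac14(y+E|y-Y|)$ plus a constant, so it is not constant. The function $b^C$ jumps at $y=1/2$, where the neighborhoods of all points of the left interval end. Hence $b^R$ is not in the span of $1$ and $b^C$ in $L^2(\nu)$. Rescaling its component orthogonal to that span gives a function $\psi$ with

$$|\psi|\le1,\qquad\int\psi\,d\nu=\int\psi\,b^C\,d\nu=0,\qquad\int\psi\,b^R\,d\nu>0 .$$

We will choose $\phi$ supported on $S_1$, with $|\phi|\le1$ and $\int\phi\,d\mu=0$, and set

$$P(dx,dy)=(1+\phi(x)\psi(y))\,\mu(dx)\nu(dy).$$

By the identity $c_p\|x\|=\int(1-\cos\langle\xi,x\rangle)\|\xi\|^{-p-1}d\xi$ of [1, Lemma 1],

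$$\mathcal E:=\frac1{c_p}\int\frac{|\widehat{\phi\mu}(\xi)|^2}{\|\xi\|^{p+1}}\,d\xi=-\iint\|x-x'\|\,\phi(x)\phi(x')\,\mu(dx)\mu(dx').$$

By (1), $dCov(X,Y)$ is a fixed positive multiple of $\mathcal E$.

Now apply (3). The term containing $b^C$ vanishes. Since $a=\tilde a$ on $S_1\times S_1$, the quadratic term is $O(\mathcal E)$. For $x\in S_1$,

$$\int a(x,x')\phi(x')\,\mu(dx')=\int\|x-x'\|\,\phi(x')\,\mu(dx')=O(\sqrt{\mathcal E}).$$

Indeed, after multiplication by a smooth cutoff centered at $x$, the function $\|x-\cdot\|$ has Fourier transform $O((1+\|\xi\|)^{-p-1})$, and so has bounded norm in $\mathcal H_p$. Therefore

$$dCov^{\rho,\sigma}=I\int\psi\,b^R\,d\nu+O(\sqrt{\mathcal E}),\qquad I=\int_{S_0}\int a(x,x')\phi(x')\,\mu(dx')\,\mu(dx).$$

Since $\theta_p\ge3$, it remains to find uniformly regular laws $\mu$ and functions $\phi$ with

$$I\ge c\eta,\qquad \mathcal E\le C\eta^{\theta_p}.\tag{9}$$

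**(ii) The cases $p=1,2$.** Let $\mu$ be uniform on each cluster. Take $S_1=[\frac12-h,\frac12+h]$ if $p=1$, and $S_1=[\frac12-h,\frac12+h]\times[0,\sqrt\eta]$ if $p=2$.

A circle centered in a strip of width $\sqrt\eta$ meets that strip in length $O(\sqrt\eta)$. For $x\in S_1$, the function $t\mapsto\|x-x_t\|$ has derivative at most $-1/2$. These two facts give regularity with $K$ independent of $\eta$.

Choose a smooth compactly supported $G$ such that $G'$ is a positive constant on $[-1,1]$ and $|G''|\le1$. For $x'\in S_1$ with first coordinate $z$, put

$$\phi(x')=G''\big((z-\tfrac12)/\eta\big).$$

The distance from $x_t$ to $x'$ exceeds the difference of their first coordinates by at most $\eta$. So $N_\rho(x_t)$ contains the points of $S_1$ with $z\le\frac12-\eta$ and excludes those with $z>\frac12+\eta$. Between these values $\phi$ vanishes. Consequently

$$\int a(x_t,x')\phi(x')\,\mu(dx')=\frac{\eta\,G'(0)}{4h}\,\tilde a(x_t,e_1/2)+O(\eta^2),$$

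and $I\ge c\eta$.

For the energy, use $\|\xi\|\ge|\xi_1|$ and, when $p=2$, Plancherel's identity in the second coordinate. This gives

$$\mathcal E\le C\eta^{-(p-1)/2}\int_{\mathbb R}\eta^2\,|\widehat{G''}(\eta\xi_1)|^2\,|\xi_1|^{-p-1}\,d\xi_1=C'\eta^{(p+5)/2}.$$

The integral converges because $\widehat{G''}$ vanishes to second order at zero. Thus (9) holds.

**(iii) The case $p\ge3$.** On $S_1=B(e_1/2,h)$, give $\mu$ a fixed smooth density $f$ that is positive in the interior and zero outside. On $S_0$, give it the density $(1+\cos(t/\eta))/(4h)$, where $h/\eta$ is a multiple of $\pi$. Both densities are bounded, so regularity holds uniformly as before.

The radius $r(t)$ of $N_\rho(x_t)$ solves $\int_{B(x_t,r(t))}f=1/4$. It does not depend on $\eta$, and it is smooth by the implicit function theorem. Differentiating this equation shows that $-r'(t)$ is the $f$-weighted average, over the sphere, of the first coordinate of the unit normal. Hence $r'(t)>-1$.

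The point $x^\circ=x_0+r(0)e_1$ is interior to $S_1$. The function $t\mapsto\|x^\circ-x_t\|-r(t)$ vanishes at $t=0$ and has derivative $-1-r'(t)<0$ on $[-h,h]$. So on a small ball $O$ about $x^\circ$, there is a smooth function $T$ with values in $(-h,h)$ and $\partial_1T>0$ such that

$$x'\in N_\rho(x_t)\iff t\ge T(x').$$

Integration by parts gives $\int_{-h}^h|t-t'|\cos(t'/\eta)\,dt'=O(\eta^2)$. Thus $\tilde a(x_t,x')=g(t,x')+O(\eta^2)$, where $g$ is smooth, positive and independent of $\eta$. Integrating by parts again, for $x'\in O$,

$$\int_{S_0}a(x,x')\,\mu(dx)=H(x')-\frac\eta{4h}\,g(T(x'),x')\sin\frac{T(x')}\eta+O(\eta^2),\tag{10}$$

where $H(x')=\frac1{4h}\int_{T(x')}^hg(t,x')\,dt$ is smooth and independent of $\eta$.

Take a nonzero smooth $\chi\ge0$ with compact support in $O$. Define $\phi$ by

$$\phi f=-c_0\,\eta^{4p}\,\partial_1^{4p}\big[\chi\sin(T/\eta)\big]=-c_0\,\chi\,(\partial_1T)^{4p}\sin(T/\eta)+O(\eta).$$

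Then $\int\phi\,d\mu=0$, and $|\phi|\le1$ if the constant $c_0>0$ is small. Moving the derivatives onto $H$ gives $\int H\phi f=O(\eta^{4p})$. By (10),

$$I=\frac{c_0\eta}{4h}\int\chi\,(\partial_1T)^{4p}\,g(T(x'),x')\,\sin^2(T/\eta)\,dx'+O(\eta^2)\ge c\eta .$$

The last step uses the Riemann–Lebesgue lemma, which applies because $\partial_1T>0$.

For $\|\xi\|\le1/\eta$ we have $|\eta\xi_1|^{8p}\|\xi\|^{-p-1}\le\eta^{p+1}$. For $\|\xi\|>1/\eta$ we have $\|\xi\|^{-p-1}\le\eta^{p+1}$. Plancherel's identity therefore gives

$$\mathcal E\le C\eta^{p+1}\big(\|\chi\|_2^2+\|\phi f\|_2^2\big)\le C'\eta^{p+1},$$

and (9) holds.

**(iv) Absolute continuity.** For each $\eta$, add to $X$ and $Y$ independent noises that are uniform on balls of radius $\delta$. Given $X$, the distance from the perturbed variable to a fixed point $x$ has density at most $C/\delta$, supported within $\delta$ of $\|X-x\|$. So the perturbed variable is $CK$-regular, and likewise for $Y$.

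The rank $\mu(B(X,\|X-X'\|))$ is uniform, and the perturbation changes it by at most $4K\delta$. By bounded convergence, all the covariances and variances above converge to their original values as $\delta\to0$. Taking $\delta$ small enough for each $\eta$ finishes the proof. ∎

### Theorem 3

*Proof.* We first estimate the local moments of a lognormal variable, and then choose the scale.

**(i) Neighborhoods.** Let $X=e^{sZ}$ with $Z$ standard normal. Let $F$ be its distribution function and $M=EX=e^{s^2/2}$. Fix $\rho\in(0,1)$ and put $Q=F^{-1}(\rho)$. For large $s$ we have $Q\le\sqrt M$. Also, $F(3x)-F(x)\le C/s$ for all $x>0$.

The neighborhood $N_\rho(x)$ is an interval of mass $\rho$ centered at $x$. Its right endpoint is at least $Q$. If that endpoint exceeds $2x$, then the left endpoint is negative, so the right endpoint equals $Q$. For $x,x'>0$ and large $s$, it follows that

$$x'\in N_\rho(x)\ \Longrightarrow\ x'\le\max\{2x,Q\},\tag{11}$$

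$$F(x)-\rho+C/s<F(x')\le\max\{F(x),\rho\}\ \Longrightarrow\ x'\in N_\rho(x).\tag{12}$$

Moreover $[x/2,3x/2]\subset N_\rho(x)$, because this interval has mass less than $\rho$.

**(ii) Moments.** Since $\min(X,X')\le\sqrt{XX'}$, we have $E\min(X,X')\le\sqrt M$. Exponential tilting of $Z$ and $Z'$ gives

$$E\min(X,X')^2=E\big[XX'e^{-s|Z-Z'|}\big]=M^2\,Ee^{-s|Z-Z'|}\asymp M^2/s.\tag{13}$$

Using $m(x)=M+x-2E\min(x,X)$, write $-\tilde a=M+g-v$, where

$$g(x,x')=(x-|x-x'|)_+\le\min(x,x'),\qquad v(x,x')=2E\min(x,X)+(x'-2x)_+ .$$

By (11), $0\le v\le2E\min(x,X)+Q\le3M$ whenever $x'\in N_\rho(x)$. So on the event $X'\in N_\rho(X)$, both $g$ and $v$ have integral $O(\sqrt M)$.

Let $Y$ have the same law as $X$, with any coupling, and put $\mathcal M=\{X'\in N_\rho(X),\ Y\in N_\sigma(Y')\}$. Expanding (2) gives

$$dCov^{\rho,\sigma}(X,Y)=M^2\big(\Pr(\mathcal M)-\rho\sigma\big)+E\big[g(X,X')g(Y',Y)\mathbf 1_{\mathcal M}\big]+O(M^{3/2}).\tag{14}$$

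Take first $Y=X$ and $\sigma=\rho$. By (11), $\mathcal M$ requires that both points be at most $Q$, or that they be within a factor of $2$ of each other. Hence $\Pr(\mathcal M)\le\rho^2+C/s$.

Conversely, by (12), the pairs with both points at most $Q$ belong to $\mathcal M$, apart from a set of probability $O(s^{-2})$. The pairs above $Q$ that are within a factor of $3/2$ also belong to $\mathcal M$, and they have probability at least $c/s$. So $\Pr(\mathcal M)-\rho^2\asymp1/s$. With (13) and (14), this gives

$$dVar^\rho(X)\asymp M^2/s.\tag{15}$$

In particular, every fixed scale in $(0,1)^2$ eventually passes the cutoff $\epsilon$.

**(iii) Proof of (a).** Let $U=\Phi(Z_1)$ and $V=\Phi(Z_2)$, where $\Phi$ is the standard normal distribution function. Put

$$\Pi_\varsigma(\rho,\sigma)=\Pr\big(0<U-U'<\rho,\ \ 0<\varsigma(V'-V)<\sigma\big).$$

Reflection preserves distances, so we may work with $X=e^{sZ_1}$ and $Y=e^{\varsigma sZ_2}$. By (12), $\liminf_s\Pr(\mathcal M)\ge\Pi_\varsigma(\rho,\sigma)$. Since $g\ge0$, (14) and (15) prove (a) as soon as

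$$\Pi_\varsigma(\rho,\sigma)>\rho\sigma\quad\text{for some sign }\varsigma\text{ and some }\rho,\sigma\in(0,1).\tag{16}$$

Suppose that (16) fails. Adding the two signs and exchanging the two copies gives

$$\Pr(|U-U'|<\rho,\ |V-V'|<\sigma)\le4\rho\sigma\qquad\text{for all }\rho,\sigma\in(0,1).$$

Integrate this over $(\rho,\sigma)\in(0,t)^2$ to obtain

$$E\big[(t-|U-U'|)_+(t-|V-V'|)_+\big]\le t^4 .$$

This says that the law of $(U,V)$, convolved with the uniform density on $[0,t]^2$, has $L^2$ norm at most one. Let $t\to0$. By weak compactness, $(U,V)$ has a density on the unit square with $L^2$ norm at most one. Equality then holds in the Cauchy–Schwarz inequality, so the density is constant. This contradicts dependence.

**(iv) Proof of (b).** The Gaussian copula density has squared $L^2$ norm $1/(1-r^2)$. Hence $(U-U',V-V')$ has a continuous density whose value at the origin is $1/(1-r^2)>1$. So (16) holds with $\varsigma=1$ for small $\rho$ and $\sigma$.

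For real variables, Plancherel's identity turns (1) into

$$dCov(X,Y)=4\iint\big\{\Pr(X>x,Y>y)-\Pr(X>x)\Pr(Y>y)\big\}^2\,dx\,dy .$$

It follows that

$$dCov(X,Y)\le4E[\min(X,X')\min(Y,Y')]+4M\le4\big(E\sqrt{XY}\big)^2+4M=4M^{1+r}+4M .$$

When $Y=X$, the integrand is $F(\min(x,y))^2\,(1-F(\max(x,y)))^2$. Since $F(1)=1/2$,

$$E(\min(X,X')-1)_+^2\le dVar(X)\le4E\min(X,X')^2 .$$

By (13),

$$dVar(X)\asymp M^2/s.\tag{17}$$

Thus $dCorr(X,Y)\le Cs\,(M^{r-1}+M^{-1})\to0$. ∎

### Theorem 4

*Proof.* Local variance is continuous in $\rho$, by bounded convergence. Fix $\rho\in(4/5,1)$ with $dVar^\rho(X)\ge\epsilon$, and write $a=a_\rho$.

Here $m(z)=z^2-z+\frac12$. Within $[0,1]$, the neighborhood of $z$ is $[0,\rho]$ if $z\le\rho/2$, is $[1-\rho,1]$ if $z\ge1-\rho/2$, and is $[z-\rho/2,z+\rho/2]$ otherwise. For small $h>0$, put $t=\rho-h$, $t'=\rho+h$ and

$$J=\int_0^1\big(a(t,z)-a(t',z)\big)\big(a(z,t)-a(z,t')\big)\,dz .$$

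The first factor is $O(h)$ everywhere. It vanishes for $z<1-\rho$, and it equals $-4h(1-\rho)$ for $1-\rho<z<t$.

Every neighborhood contains $t$, whereas $t'\in N_\rho(z)$ exactly when $z\ge\rho/2+h$. So the second factor equals $\rho-h-\frac12-z^2$ for $z<\rho/2+h$, and it is $O(h)$ otherwise. Therefore

$$J=-4h(1-\rho)\int_{1-\rho}^{\rho/2}\big(\rho-\tfrac12-z^2\big)\,dz+O(h^2).$$

The integrand is positive. Fix $h$ so small that $J<0$.

Let $T$ exchange $[t,t+w]$ and $[t',t'+w]$, and put $g(x,x')=a(x,x')-a(Tx,Tx')$. Since $T(X)$ is uniform, (2) gives

$$dCov^{\rho,\rho}(X,T(X))-dVar^\rho(X)=-\tfrac12E[g(X,X')\,g(X',X)].$$

Pairs with neither point in the two intervals contribute zero to the expectation. Pairs with both points there contribute $O(w^2)$. By bounded convergence, the remaining pairs contribute $4wJ+o(w)$. The difference is thus $-2wJ+o(w)$, which is positive for small $w$. Both local variances equal $dVar^\rho(X)$, so the local correlation exceeds one. ∎

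### Theorem 5

*Proof.* We add two small, distant clusters to a skewed distribution.

The lognormal variable in the proof of Theorem 3 has median one, so $E|X-M|=2E(M-X)_+\ge M-1$. By (17), its distance variance is $O(M^2/s)$. Take $s$ large, condition on a long bounded interval, and center. This gives a bounded variable $X_0$ with a bounded density such that

$$EX_0=0,\qquad D_0:=dVar(X_0)<5\lambda^2,\qquad\text{where }\lambda:=E|X_0|/5 .$$

Let $T$ be large and put $\delta=\lambda/T$. Let $X$ equal $X_0$ with probability $1-2\delta$; call this component the body. With probability $\delta$ each, let $X$ be uniform on one of the two clusters $\pm[T,T+1/T]$.

Write $m_0$ and $\tilde a_0$ for the functions associated with $X_0$. As $T\to\infty$, we have $m(x)=m_0(x)+2\lambda+o(1)$ on the body and $m(x)=|x|+o(1)$ on the clusters. This gives the following values, with uniform errors.

| $x$ | $x'$ | $\tilde a(x,x')$ |
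|---|---|---|
| body | body | $\tilde a_0(x,x')-2\lambda+o(1)$ |
| body | either cluster | $T+O(1)$ |
| cluster $\pm$ | body | $\mp x'+o(1)$ |
| cluster | same cluster | $-T+o(1)$ |
| cluster | opposite cluster | $T+o(1)$ |

Consider the scale $\rho=1-u\delta$ with $u\in[0,1]$. Every support point with $|x|>1/T$ omits exactly the outermost fraction $u$ of the cluster on the other side of zero. The remaining points have probability $O(1/T)$, and they too omit only cluster points. Since $E\tilde a=0$, it follows that $Ea_\rho\to-u\lambda$.

Let $\sigma=1-u'\delta$ with $u'\in[0,1]$. The limiting contributions to $E[a_\rho(X,X')a_\sigma(X',X)]$ are as follows.

- Pairs in the body contribute $D_0+4\lambda^2$.
- Pairs with $X$ in the body and $X'$ in a cluster contribute $-u\lambda E|X_0|=-5u\lambda^2$. Indeed, the two full clusters cancel, and on the omitted part the product of the two centered distances is $T|X|+o(T)$.
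- Pairs in the reverse position contribute $-5u'\lambda^2$.
- Pairs in the same cluster contribute $2\lambda^2$.
- Pairs in opposite clusters contribute $2(1-u)(1-u')\lambda^2$.

Therefore, uniformly in $u$ and $u'$,

$$dCov^{\rho,\sigma}(X,X)\to D_0+\lambda^2\big[6-5(u+u')+2(1-u)(1-u')-uu'\big].\tag{18}$$

Define $Y=X$ when $X$ is in a cluster, and let $Y$ be an independent copy of $X_0$ otherwise. For this pair, the body contributes $4\lambda^2$. The two mixed contributions vanish because $EX_0=0$, and the cluster contributions are unchanged. Hence, uniformly in $u$,

$$dCov^{\rho,\rho}(X,Y)\to\lambda^2\big[6+2(1-u)^2-u^2\big]\ge5\lambda^2 .\tag{19}$$

At $u=u'=1$, the limit in (18) is $D_0-5\lambda^2<0$. At $u'=0$, it is $D_0+\lambda^2(8-7u)\ge\lambda^2$. Using also (19), we can fix $T$ so large that $dVar^{1-\delta}(X)<0$ and, for all $\rho\in[1-\delta,1]$,

$$dCov^{\rho,1}(X,X)\ge\lambda^2/2,\qquad dCov^{\rho,\rho}(X,Y)\ge\lambda^2 .$$

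This proves (a).

By continuity, for every $0<\epsilon\le dVar(X)$ there is $\rho\in(1-\delta,1]$ with $dVar^\rho(X)=\epsilon$. The scales $(\rho,1)$ and $(\rho,\rho)$ then give

$$c^*_\epsilon(X,X)\ge\frac{\lambda^2}{2\sqrt{\epsilon\,dVar(X)}},\qquad c^*_\epsilon(X,Y)\ge\frac{\lambda^2}\epsilon .$$

Rescaling both variables into $[-1,1]$ multiplies every covariance and variance by the same constant, so (b) and (c) follow. ∎
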